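\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Ranking Policies Under Loss and Inequality Aversion\\ with One Cross Restriction or None}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy determines both the incomes that people have and the gains or losses that they experience. Kobus, Kurek and Parker (2025) rank policies by unanimity over value functions that are loss averse in income changes and inequality averse in income levels, but they also fix the signs of four cross derivatives. We remove three of these restrictions, keeping only that the marginal value of an income change is convex in income on $[0,\infty)$. For any two distributions with finite mean income and any loss aversion coefficient $\lambda\ge1$, dominance is then equivalent to explicit inequalities that involve three income thresholds at a time. They can be checked in quadratic time on data. We also give an exact, but implicit, criterion with no cross restriction at all. In that case value functions with a bounded number of kinks in income do not suffice as tests, and for rational $\lambda$ deciding dominance between finite rational distributions is P-complete. Each of these results has a counterpart under association aversion.
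\end{abstract}

\noindent\textbf{JEL class:} D04, D63, C14

\section{Introduction}

Most reforms produce winners and losers, and two considerations bear on how they should be weighed. A loss is felt more strongly than a gain of the same size (Kahneman and Tversky, 1979), and an additional unit of income is worth more to a poor person than to a rich one (Atkinson, 1970). A dominance criterion identifies the policies on which everyone who accepts such principles must agree. Each further assumption narrows the group for which the criterion speaks.

Firpo et al.\ (2020) characterize this agreement when only the income change $x$ matters. Kobus, Kurek and Parker (2025), henceforth KKP, add the final income $z$. Their main result, Theorem 4.1, concerns non-decreasing value functions $v(x,z)$ that are loss averse in $x$, concave in $z$, and satisfy
\begin{equation}\label{eq:four}
v_{xz}\le0,\qquad v_{xzz}\ge0,\qquad v_{xxz}\ge0,\qquad v_{xxzz}\le0 .
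\end{equation}
For distributions with densities and bounded support, their criterion has three parts: the condition of Firpo et al.\ for changes, second-order dominance for incomes, and the bivariate second-order condition of Atkinson and Bourguignon (1982).

The restrictions \eqref{eq:four} are strong. Take $v=u(z)+w(z)\varphi(x)$ with $w'<0$, so that gains and losses matter more to the poor. Then $v_{xxz}\ge0$ forces $\varphi$ to be concave, which excludes the S-shape of prospect theory. Section~\ref{sec:examples} gives two policies that the KKP criterion ranks one way and a planner with S-shaped $\varphi$ strictly ranks the other way.

Our main result (Theorem~\ref{thm:main}) keeps only the second restriction in \eqref{eq:four}, which is cross-prudence in income in the sense of Eeckhoudt, Rey and Schlesinger (2007). It gives explicit necessary and sufficient conditions, both with and without association aversion ($v_{xz}\le0$). The distributions need only have finite mean income, and losses may be required to count at least $\lambda\ge1$ times as much as gains. The conditions compare curves, such as poverty gaps, on the loss side and the gain side of each stake. A surplus on the loss side can pay for a deficit on the gain side, but only up to $\lambda$ times its \emph{convex envelope}.

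We then drop cross-prudence as well. Theorem~\ref{thm:offset} characterizes dominance under monotonicity, loss aversion and inequality aversion alone, and also with association aversion added. This criterion asks for the existence of auxiliary curves, and Theorem~\ref{thm:hard} limits how far it can be simplified. In both classes no bounded number of income thresholds suffices, and deciding dominance is as hard as deciding whether a general system of linear inequalities has a solution.

Several strands of earlier work are close. Without loss aversion, association aversion and cross-prudence lead to the sequential criterion of Atkinson and Bourguignon (1987). Jenkins and Lambert (1993) and Muller and Trannoy (2012) allow the marginals to differ, and Bourguignon (2011) applies the sequential approach to tax reforms. Association aversion alone leads to the ordered poverty gap criterion of Bourguignon (1989) and Gravel and Moyes (2012). None of these criteria compares marginal values at $-x$ and $x$, which is the source of both the envelope and the hardness here.

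We also borrow three ideas. The equivalence between a three-point inequality and separation by a convex function is the sandwich theorem of Baron, Matkowski and Nikodem (1994). Theorem~\ref{thm:offset} rests on the conic duality used for stochastic orders by M\"uller (2013) and Magdalou (2021). Embedding arbitrary polyhedra in a structured family to prove hardness follows De Loera and Onn (2006) and Pr\r{u}\v{s}a and Werner (2015). The recent coupling results of Yang and Yang (2026) concern classes closed under pointwise minima, an operation that does not preserve loss aversion.

Sections~\ref{sec:with} and \ref{sec:without} state the criteria with and without cross-prudence. Section~\ref{sec:inference} gives a test, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Loss and Inequality Aversion Sensitive Dominance with Cross-Prudence}\label{sec:with}

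A policy is a distribution $F$ of $(X,Z)$, where $X\in\R$ is the income change and $Z\ge0$ is final income. Let $\mathcal F$ be the set of such distributions with $\E Z<\infty$. For $F_A,F_B\in\mathcal F$, the difference in social value is
\[
\Delta W(v)=\E_A\,v(X,Z)-\E_B\,v(X,Z).
\]
A coefficient $\lambda\ge1$ is fixed throughout.

\begin{definition}[Value functions]\label{def:v}
The class $\V$ consists of the continuous $v:\R\times[0,\infty)\to\R$ that are:
\begin{itemize}
\item[(M)] Monotone: $v$ is non-decreasing in each argument;
\item[(C)] Inequality averse: each section $v(x,\cdot)$ is concave;
\item[(L)] Loss averse: $v(-t,z)-v(-t',z)\ge\lambda\,[v(t',z)-v(t,z)]$ for $0\le t<t'$ and all $z$.
\end{itemize}
The subclasses $\V_S$, $\V_P$ and $\V_{SP}$ add one or both of the following:
\begin{itemize}
\item[(S)] Association averse: $v(x',\cdot)-v(x,\cdot)$ is non-increasing for $x<x'$;
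\item[(P)] Cross-prudent in income: $v(x',\cdot)-v(x,\cdot)$ is convex for $x<x'$.
\end{itemize}
\end{definition}

Properties (S) and (P) are the first two inequalities in \eqref{eq:four}. Property (P) says that a progressive income transfer is worth at least as much among people who have lost more. None of the properties restricts curvature in $x$ to one sign.

KKP's value functions have all five properties, with $\lambda=1$. A function with all five on $[-a,a]\times[0,b]$ extends to a member of $\V_{SP}$ by holding it constant beyond the edges, so our unbounded domain excludes nothing from that class. For $\V_P$, our proof uses that $v$ is defined at every income.

\begin{definition}[Dominance]
Let $\U$ be one of the four classes. We write $F_A\succsim_{\U}F_B$ if $\Delta W(v)\ge0$ for every $v\in\U$ that is integrable under $F_A$ and $F_B$.
\end{definition}

For a stake $t>0$, let $\chi_t^-(x)=\one\{x\le-t\}$ and $\chi_t^+(x)=\one\{x<t\}$. The first indicates those who lose at least $t$, and the second those who do not gain as much as $t$. For $s\in\R$ put
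\begin{align*}
G_t^\pm(s)&=\E_B\big[(s-Z)_+\chi_t^\pm(X)\big]-\E_A\big[(s-Z)_+\chi_t^\pm(X)\big],\\
R_t^\pm(s)&=\E_A\big[Z-(Z-s)_+\chi_t^\pm(X)\big]-\E_B\big[Z-(Z-s)_+\chi_t^\pm(X)\big].
\end{align*}
Thus $G_t^\pm(s)$ is the advantage of $A$ in the group's poverty gap at the line $s$. The quantity $R_t^\pm(s)$ is its advantage in overall mean income when the group's incomes are capped at $s$. For the whole population we write $G(s)=\E_B(s-Z)_+-\E_A(s-Z)_+$.

\begin{definition}[Three-point test]
A pair $(f^-,f^+)$ of real functions on $\R$ passes the three-point test if, for all $s,s'\in\R$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:three}
f^-(s)\ge0,\qquad f^+\big(\theta s+(1-\theta)s'\big)+\lambda\big[\theta f^-(s)+(1-\theta)f^-(s')\big]\ge0 .
\end{equation}
\end{definition}

Let $\conv f$ be the greatest convex function below $f\ge0$. On the line it is the infimum of the chords of $f$, so \eqref{eq:three} is equivalent to
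\begin{equation}\label{eq:env}
f^-\ge0,\qquad f^++\lambda\conv f^-\ge0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $F_A,F_B\in\mathcal F$.
\begin{enumerate}
\item $F_A\succsim_{\V_{SP}}F_B$ if and only if $(G_t^-,G_t^+)$ passes the three-point test for every $t>0$.
\item $F_A\succsim_{\V_P}F_B$ if and only if both $(G_t^-,G_t^+)$ and $(R_t^-,R_t^+)$ pass it for every $t>0$.
\end{enumerate}
\end{theorem}

Sequential dominance requires both $G_t^-\ge0$ and $G_t^+\ge0$. Loss aversion relaxes the second requirement by exactly $\lambda\conv G_t^-$.

To compare with KKP, let $\lambda=1$ and let $X$ be bounded. The case $s=s'$ of \eqref{eq:three} reads $G_t^-\ge0$ and $G_t^-+G_t^+\ge0$. Dividing by $s$ and letting $s\to\infty$ gives their condition for changes. Letting $t\to\infty$ gives their condition $G\ge0$ for incomes. Their joint condition is $H_A\le H_B$, where $H(x,s)=\E[(x-X)_+(s-Z)_+]$, and
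\[
H_B(x,s)-H_A(x,s)=\int_{|x|}^\infty G_t^-(s)\,dt+\int_0^{x_+}\big(G_t^-(s)+G_t^+(s)\big)\,dt .
\]
Their joint condition therefore uses only the case $s=s'$, and only after integration over $t$.

\begin{corollary}\label{cor:compute}
If $F_A$ and $F_B$ have finite supports with $n$ points in total, both criteria in Theorem~\ref{thm:main} can be checked with $O(n^2)$ arithmetic operations and comparisons.
\end{corollary}

We have omitted one assumption of KKP, namely $v(-x,z)\le0\le v(x,z)$ for $x>0$. It implies $v(0,z)=0$. By (M) and (S), each $v(x,\cdot)$ with $x\ge0$ is then both non-decreasing and non-increasing, so the incomes of winners do not count. As a result, the necessity claim in their Theorem 4.1 fails as literally stated. Let $X$ be uniform on $(0,1)$, and let $Z$ be independent of $X$, uniform on $(0,1)$ under $A$ and on $(1,2)$ under $B$. Every such $v$ is indifferent, so $A$ dominates $B$, yet $G(2)<0$. Mixing both policies with a common distribution gives an example with common support. For readers who wish to keep the assumption, the exact criterion is the following.

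\begin{corollary}\label{cor:sign}
Let $F_A,F_B\in\mathcal F$. Then $\Delta W(v)\ge0$ for all integrable $v\in\V_{SP}$ with $v(0,\cdot)=0$ if and only if, for every $t>0$, we have $G_t^-\ge0$ and
\[
\mathrm P_A(X\ge t)-\lambda\,\mathrm P_A(X\le-t)\ \ge\ \mathrm P_B(X\ge t)-\lambda\,\mathrm P_B(X\le-t).
\]
\end{corollary}

\section{Loss and Inequality Aversion Sensitive Dominance without Cross-Prudence}\label{sec:without}

Without (P), concavity in income ties different stakes together, and they can no longer be examined one at a time. Call a real function on $[0,\infty)$ a \emph{curve} if it vanishes at $0$.

\begin{theorem}\label{thm:offset}
Let $F_A,F_B\in\mathcal F$. The following are equivalent:
\begin{enumerate}
\item $F_A\succsim_{\V}F_B$;
\item There are non-decreasing convex curves $c_t,e_t^-,e_t^+$, $t>0$, such that
\[
\Psi_t^-=G_t^--c_t-e_t^-\qquad\text{and}\qquad\Psi_t^+=G_t^++\lambda c_t-e_t^+
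\]
satisfy, on $[0,\infty)$ and for all $0<t\le t'$,
\begin{equation}\label{eq:chain}
0\le\Psi_{t'}^-\le\Psi_t^-\le\Psi_t^+\le\Psi_{t'}^+\le G .
\end{equation}
\end{enumerate}
The same equivalence holds for $\V_S$ if the curves $e_t^\pm$ are only required to be non-decreasing.
\end{theorem}

The curve $c_t$ is the part of the loss-side surplus that is credited to the gain side. In Theorem~\ref{thm:main} the largest possible credit, $\conv G_t^-$, is always the right one. Under \eqref{eq:chain} the credits must be chosen jointly.

To describe how difficult that choice is, call $\Gamma$ a \emph{grid} if it is the product of a finite symmetric set of income changes and a finite set of incomes, each containing $0$. Let $\U(\Gamma)$ be the cone of restrictions to $\Gamma$ of the $v\in\U$ with $v(0,0)=0$.

\begin{theorem}\label{thm:hard}
Let $\U$ be $\V$ or $\V_S$.
\begin{enumerate}
\item Every pointed polyhedral cone is linearly isomorphic to a face of $\U(\Gamma)$ for some grid $\Gamma$.
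\item For every $k$ there are finitely supported $F_A,F_B$ for which $F_A\succsim_{\U}F_B$ fails, although $\Delta W(v)\ge0$ for every $v\in\U$ whose sections $v(x,\cdot)$ are piecewise linear with at most $k$ kinks each.
\item Let $\lambda$ be rational. Deciding $F_A\succsim_{\U}F_B$ for finitely supported distributions with rational data is P-complete under logarithmic-space reductions. It has a strongly polynomial algorithm if and only if linear feasibility has one.
\end{enumerate}
\end{theorem}

The kinks in part 2 may depend on $x$ in any way. If (L) is deleted from $\V_S$, one kink per section suffices: this is the ordered poverty gap criterion. If (P) is added to either class, the proof of Theorem~\ref{thm:main} shows that three suffice. By part 3, a strongly polynomial analogue of Corollary~\ref{cor:compute} would solve the rational version of the ninth problem of Smale (1998).

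\section{Statistical inference}\label{sec:inference}

Raising either function preserves \eqref{eq:three}, and this yields a simple, conservative test. Suppose that $Z\le b$ under both policies, with $b$ known, and that we observe i.i.d.\ samples of sizes $n_A$ and $n_B$. By Kiefer and Wolfowitz (1958), for each $\alpha\in(0,1)$ there is $C_\alpha$ such that the empirical distribution function satisfies $\mathrm P(\|\hat F_n-F\|_\infty>C_\alpha/\sqrt n)\le\alpha/2$ for all $n$ and all bivariate $F$.

Put $\varepsilon=C_\alpha(n_A^{-1/2}+n_B^{-1/2})$, and add $\varepsilon(3b+2|s|)$ to the plug-in estimates of $G_t^\pm(s)$ and $R_t^\pm(s)$. Reject if the resulting functions violate the relevant criterion of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:test}
Under these assumptions, for $\U=\V_P$ or $\V_{SP}$, the test of $F_A\succsim_{\U}F_B$ has level at most $\alpha$ at all sample sizes. Its power against each fixed alternative tends to one as $n_A,n_B\to\infty$.
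\end{proposition}

\section{Numerical illustration}\label{sec:examples}

\subsection{S-shaped preferences}

Let $A$ put mass $1/2$ on $(-2,1)$ and $1/4$ on each of $(-3,2)$ and $(-1,2)$. Let $B$ be obtained by exchanging the incomes $1$ and $2$. The marginals agree, and
\[
H_B(x,s)-H_A(x,s)=\big[(s-1)_+-(s-2)_+\big]\big[\tfrac14(x+3)_++\tfrac14(x+1)_+-\tfrac12(x+2)_+\big]\ge0 .
\]
All of KKP's inequalities hold. However, $G_2^-(2)=-1/4$, so our test fails. For a dissenting planner take $v=e^{-z}(\varphi(x)-1)$, where $\varphi(x)=1-e^{-x}$ and $\varphi(-x)=-\lambda\varphi(x)$ for $x\ge0$. Then $v\in\V_{SP}$, and strict convexity of $\varphi$ on losses gives
\[
\Delta W(v)=(e^{-1}-e^{-2})\big[\tfrac12\varphi(-2)-\tfrac14\varphi(-3)-\tfrac14\varphi(-1)\big]<0 .
\]

\subsection{The convex envelope}

Let $A$ put mass $1/4$ on each of $(\pm1,2)$, $(0,1)$ and $(0,3)$. Let $B$ put mass $1/2$ on $(0,2)$ and $1/8$ on each of $(\pm1,1)$ and $(\pm1,3)$. For $t\le1$,
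\[
G_t^-(s)=-G_t^+(s)=\tfrac18(1-|s-2|)_+ ,
\]
and both functions vanish for $t>1$. Hence $G_t^-\ge0$ and $G_t^++\lambda G_t^-\ge0$ at every poverty line. But $\conv G_t^-=0$, so dominance fails for every $\lambda$. Checking one poverty line at a time is not enough.

\subsection{The degree of loss aversion}

Under $A$ nobody gains or loses, and incomes $1$ and $2$ are equally likely. Let $B$ put mass $1/6$ on each of $(-1,1)$ and $(1,2)$, and $1/3$ on each of $(1,1)$ and $(-1,2)$. For $t\le1$,
\[
G_t^-(s)=\tfrac16(s-1)_++\tfrac13(s-2)_+,\qquad G_t^+(s)=-\tfrac13(s-1)_+-\tfrac16(s-2)_+ ,
\]
and both vanish for $t>1$. Sequential dominance gives no ranking. By Theorem~\ref{thm:main}, $F_A\succsim_{\V_{SP}}F_B$ exactly when $\lambda\ge2$.

\section{Conclusions}\label{sec:concl}

Of the four cross restrictions used by KKP, cross-prudence in income is by itself enough for an explicit and exact ranking under loss aversion and inequality aversion. Association aversion removes one of the two tests in Theorem~\ref{thm:main}, but it cannot take the place of cross-prudence. Our classes permit S-shaped value functions without requiring them. We have not determined how many further pairs can be ranked when the S-shape is required.

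\appendix
\section*{Appendix: Proof of main results}

Given $0=t_0<t_1<\dots<t_n$, let $\rho(x)=\sign(x)\max\{t_j:t_j\le|x|\}$. A \emph{step function for $\U$} is a function $v$ that is continuous in $z$, satisfies $v(x,z)=v(\rho(x),z)$ for some such $\rho$, and has the lettered properties defining $\U$. It can be written as
\begin{equation}\label{eq:step}
v(x,z)=u(z)-\sum_{j=1}^n\big[p_j(z)\chi_{t_j}^-(x)+q_j(z)\chi_{t_j}^+(x)\big],
\end{equation}
where $u=v(t_n,\cdot)$, $p_j=v(-t_{j-1},\cdot)-v(-t_j,\cdot)$ and $q_j=v(t_j,\cdot)-v(t_{j-1},\cdot)$.

Monotonicity in $x$ and (L) together say that $p_j\ge\lambda q_j\ge0$. Property (S) says that all $p_j,q_j$ are non-increasing, and (P) says that they are convex. The finitely many sections are concave and non-decreasing, so $|v|\le C(1+z)$ for some $C$, and $v$ is integrable.

\begin{lemma}\label{lem:step}
For each of the four classes, $F_A\succsim_{\U}F_B$ if and only if $\Delta W(v)\ge0$ for all step functions $v$ for $\U$.
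\end{lemma}

\begin{proof}
Replacing $x$ by an odd non-decreasing function of $x$ preserves each lettered property. So if $v\in\U$ is integrable, $v(\rho(x),z)$ is a step function for $\U$. It lies between the integrable functions $v(0,z)$ and $v(x,z)$. It tends to $v$ as the mesh tends to zero and $t_n\to\infty$. Dominated convergence proves the ``if'' part.

Conversely, let $v$ be a step function and let $0<\epsilon<t_1$. The average $\epsilon^{-1}\int_0^\epsilon v(x+\eta\sign x,z)\,d\eta$ keeps the lettered properties. It replaces each indicator in \eqref{eq:step} by a continuous function with values in $[0,1]$, so it is an integrable member of $\U$. These functions tend pointwise to the indicators as $\epsilon\to0$, and dominated convergence applies again.
\end{proof}

Write $f_\infty=\lim_{z\to\infty}f(z)/z$.

\begin{lemma}\label{lem:hinge}
Let $\Lambda(f)=\int f\,d\pi+\kappa f_\infty$, where $\pi$ is a finite signed measure on $[0,\infty)$ and $\kappa\in\R$. Suppose that $\Lambda((s-\cdot)_+)\ge0$ for all $s$. Let $f\ge0$ be continuous and convex on $[0,\infty)$. Then $\Lambda(f)\ge0$ in each of the following cases:
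\begin{enumerate}
\item $f$ is non-increasing;
\item $f_\infty<\infty$, $\int z\,d|\pi|<\infty$, and $\Lambda((\cdot-s)_+)\ge0$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda(1)=\lim_{s\to\infty}\Lambda((s-\cdot)_+)/s\ge0$. Integrating the negative and positive parts of the monotone derivative of $f$ gives
\[
f(z)=\inf f+\int(s-z)_+\,d\xi_1(s)+\int(z-s)_+\,d\xi_2(s).
\]
Here $\xi_1,\xi_2$ are non-negative measures on $[0,\infty)$, and $\xi_2$ has mass $f_\infty$, which is zero in case 1. All terms are non-negative and $f$ is $|\pi|$-integrable, so Fubini's theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Let $r=\theta s+(1-\theta)s'$. Since $(s-z)_+$ is convex in $s$, the functions
\[
-(s-z)_+\chi_t^-\qquad\text{and}\qquad-(r-z)_+\chi_t^+-\lambda\big[\theta(s-z)_++(1-\theta)(s'-z)_+\big]\chi_t^-
\]
are step functions for $\V_{SP}$, and hence for $\V_P$. Their values of $\Delta W$ are the two expressions in \eqref{eq:three} for $(G_t^-,G_t^+)$. Likewise
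\[
z-(z-s)_+\chi_t^-\qquad\text{and}\qquad(1+\lambda)z-(z-r)_+\chi_t^+-\lambda\big[\theta(z-s)_++(1-\theta)(z-s')_+\big]\chi_t^-
\]
are step functions for $\V_P$, and they give the expressions for $(R_t^-,R_t^+)$. Lemma~\ref{lem:step} proves necessity in both parts.

\emph{Reduction of sufficiency to one stake.} Take $s=s'$ in the test for $(G_t^-,G_t^+)$ and let $t\to\infty$. This gives $G\ge0$, which is second-order dominance of incomes. Thus $\Delta W\ge0$ on continuous concave non-decreasing functions of $z$. Define
\[
\Lambda_t^\pm(f)=\E_B[f(Z)\chi_t^\pm(X)]-\E_A[f(Z)\chi_t^\pm(X)]+(\E_AZ-\E_BZ)f_\infty .
\]
Then $\Lambda_t^\pm((s-\cdot)_+)=G_t^\pm(s)$ and $\Lambda_t^\pm((\cdot-s)_+)=R_t^\pm(s)$.

Let $v$ in \eqref{eq:step} be a step function for the class in question. Each $p_j,q_j$ is a difference of sections, so it has a finite slope at infinity. Let $\gamma$ be the sum of these $2n$ slopes. The section $u-\sum_j(p_j+q_j)$ is non-decreasing, so $u_\infty\ge\gamma$. The concave function $u(z)-\gamma z$ is therefore non-decreasing. Moreover,
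\[
\Delta W(v)=\Delta W(u-\gamma z)+\sum_j\big[\Lambda_{t_j}^-(p_j)+\Lambda_{t_j}^+(q_j)\big].
\]
By Lemma~\ref{lem:step} it suffices to show that each bracket is non-negative. We drop the subscripts. For any linear functional $\Lambda^0$,
\begin{equation}\label{eq:split}
\Lambda^-(p)+\Lambda^+(q)=(\Lambda^--\Lambda^0)(p)+(\Lambda^++\lambda\Lambda^0)(q)+\Lambda^0(p-\lambda q).
\end{equation}
We choose $\Lambda^0$ so that all three terms are non-negative.

Let $c=\conv G^-$. Since $0\le c(s)\le G^-(s)\le s_+$, the right derivative of $c$ is the distribution function of a non-negative measure $\nu$ on $[0,\infty)$ of mass at most one. Thus $c(s)=\int(s-z)_+\,d\nu(z)$.

\emph{Part 1.} Here $p$ and $q$ are non-negative, convex and non-increasing. Take $\Lambda^0(f)=\int f\,d\nu$. On $(s-\cdot)_+$, the first two functionals on the right of \eqref{eq:split} equal $G^-(s)-c(s)$ and $G^+(s)+\lambda c(s)$. Both are non-negative, the second by \eqref{eq:env}. Lemma~\ref{lem:hinge} shows that the first two terms are non-negative. The third is non-negative because $p\ge\lambda q$.

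\emph{Part 2.} Put $a_0=\Lambda^-(1)$ and $a_1=\Lambda^-(z)$. The identity $(z-s)_+=(s-z)_+-s+z$ gives
\[
R^-(s)=G^-(s)-a_0s+a_1 .
\]
Since $R^-\ge0$, the affine function $a_0s-a_1$ lies below $G^-$. Hence
\[
a_0s-a_1\le c(s)\le G^-(s).
\]
As $s\to\infty$ we have $G^-(s)/s\to a_0$, so $\nu$ has mass $a_0$. It follows that $\int\min(z,s)\,d\nu=a_0s-c(s)\le a_1$ for all $s$. Therefore $\nu$ has a finite first moment, and $\kappa=a_1-\int z\,d\nu\ge0$.

Take $\Lambda^0(f)=\int f\,d\nu+\kappa f_\infty$. This functional is non-negative on $p-\lambda q$, and it agrees with $\Lambda^-$ on affine functions. Consequently
\[
\Lambda^0((s-\cdot)_+)=\conv G^-(s),\qquad\Lambda^0((\cdot-s)_+)=c(s)-a_0s+a_1=\conv R^-(s).
\]
By \eqref{eq:env} for both pairs, $\Lambda^--\Lambda^0$ and $\Lambda^++\lambda\Lambda^0$ are non-negative on all $(s-\cdot)_+$ and $(\cdot-s)_+$. Case 2 of Lemma~\ref{lem:hinge} completes the proof.
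\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compute}]
The four functions change with $t$ only when $t$ crosses a value of $|x|$ in the supports, so $n+1$ stakes suffice. Sort the incomes once. For each stake the functions are piecewise linear with breakpoints among these incomes, and running sums compute them in $O(n)$ operations. The usual scan for the lower convex hull of sorted points, with the two end rays included, computes each envelope in $O(n)$ operations. It remains to check \eqref{eq:env} at the breakpoints and to check the slopes of the end rays.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
Both approximations in Lemma~\ref{lem:step} leave $v(0,\cdot)$ unchanged, so we may use step functions with $v(0,\cdot)=0$. Necessity follows from $-(s-z)_+\chi_t^-$ and $1-\chi_t^+-\lambda\chi_t^-$. For sufficiency, recall that the sections with $x\ge0$ are constant. Thus $u$ and the $q_j$ are constants, and
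\[
\Delta W(v)=\sum_j\Big[\Lambda_{t_j}^-(p_j-\lambda q_j)+q_j\big(\Lambda_{t_j}^+(1)+\lambda\Lambda_{t_j}^-(1)\big)\Big].
\]
The first term in each bracket is non-negative by Lemma~\ref{lem:hinge}. The second is non-negative by the condition on $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
\emph{Finite version.} Fix stakes $0<t_1<\dots<t_n$ and incomes $0=s_0<\dots<s_m$. Let $E$ be the span of $h_i(z)=(s_i-z)_+$, $1\le i\le m$, on $[0,\infty)$. Identify a curve $c$ on $\{s_i\}$ with the linear functional $h_i\mapsto c(s_i)$ on $E$. There are three dual pairs of cones.
\begin{itemize}
\item The convex elements of $E$ are generated by the $h_i$. Their dual cone consists of the non-negative curves.
\item The non-increasing elements are generated by the $h_i-h_{i-1}$, with $h_0=0$. Their dual cone consists of the non-decreasing curves.
\item The dual cone of the non-negative elements is generated by evaluation at $s_0,\dots,s_{m-1}$. These functionals are the curves $(s-s_i)_+$, which generate the non-decreasing convex curves.
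\end{itemize}
In $E$, convex implies non-increasing, and non-increasing implies non-negative.

Consider \eqref{eq:step} with $f=-u$ and all $p_j,q_j$ in $E$. The negatives of its sections are
\[
f_i=f+\sum_{j>i}q_j+\sum_{j\le-i}p_j,\qquad-n\le i\le n,
\]
where $j$ ranges over $1,\dots,n$. It is a step function for $\V$ exactly when all $f_i$ are convex and all $p_j-\lambda q_j$, $p_j$ and $q_j$ are non-negative. For $\V_S$, the $p_j$ and $q_j$ must be non-increasing. Also
\[
\Delta W(v)=G(f)+\sum_j\big[G_{t_j}^-(p_j)+G_{t_j}^+(q_j)\big].
\]
By Farkas' lemma, $\Delta W$ is non-negative on this polyhedral cone if and only if it equals
\[
\sum_i\psi_i(f_i)+\sum_j\big[c_{t_j}(p_j-\lambda q_j)+e_{t_j}^-(p_j)+e_{t_j}^+(q_j)\big]
\]
identically, for non-negative curves $\psi_i$ and curves $c,e^\pm$ of the shapes in the theorem. Comparing the coefficients of $f$, $p_j$ and $q_j$ gives
\[
G=\sum_i\psi_i,\qquad\Psi_{t_j}^-=\sum_{i\le-j}\psi_i,\qquad\Psi_{t_j}^+=\sum_{i<j}\psi_i .
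\]
Non-negative $\psi_i$ with these sums exist exactly when \eqref{eq:chain} holds at the chosen stakes and incomes.

\emph{Necessity.} By Lemma~\ref{lem:step}, dominance makes every finite version solvable. Since $\Psi_t^\pm\ge0$ and $G_t^\pm(s)\le s$, every solution has $c_t(s),e_t^\pm(s)\in[0,(1+\lambda)s]$. Regard the unknown values as a point of the compact product $\prod_{t>0,\,s\ge0}[0,(1+\lambda)s]^3$. Each instance of monotonicity, convexity or \eqref{eq:chain} is a closed condition on finitely many coordinates. Any finite collection of them can be satisfied, so all of them can.

\emph{Sufficiency.} Let $v$ be a step function for the class. Put $w=v+z/k$, which is another, and $v_k=\min(w,k)$. Truncation preserves (M) and (C). For $x<x'$,
\[
v_k(x',z)-v_k(x,z)=\min\big\{w(x',z)-w(x,z),\,(k-w(x,z))_+\big\},
\]
so it preserves (S). It also preserves (L). Indeed, if a gain increment of $v_k$ at $z$ is positive, then $w(0,z)<k$, and no loss increment at $z$ is truncated.

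The step function $v_k-k$ vanishes for large $z$. Its piecewise linear interpolants in $z$ are step functions of the kind treated in the finite version, and they converge to it uniformly. Hence $\Delta W(v_k)\ge0$. Finally, $v_k\to v$ and $|v_k|\le|v|+z$, so $\Delta W(v)\ge0$. Apply Lemma~\ref{lem:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use two preliminary observations. First, a function on $\Gamma$ extends to a member of $\U$ exactly when it satisfies the lettered properties between neighbouring grid points. To extend it, interpolate bilinearly and hold it constant beyond the edges. Each defining inequality involves at most four values and has zero slack on constants. Thus $\U(\Gamma)$ is polyhedral, and it is pointed by (M). Requiring any set of these inequalities to be tight defines a face.

Second, any functional $\sum_{g\in\Gamma}\phi_gv(g)$ with $\sum_g\phi_g=0$ is a positive multiple of some $\Delta W$. Give $g$ mass proportional to $1+(\phi_g)_+$ under $A$ and to $1+(-\phi_g)_+$ under $B$.

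Passing to slack variables, every pointed polyhedral cone is isomorphic to one of the form
\[
Q=\Big\{y\in\R_+^N:\sum_ia_{ki}y_i=0\text{ for all rows }k\Big\}.
\]

\emph{Part 1 for $\V_S$.} Add copies $y_{N+i}=y_i$, and write row $k$ as $\sum_i(a_{ki})_+y_{N+i}=\sum_i(-a_{ki})_+y_i$. Including the copy equations, $Q$ becomes the set of $y\in\R_+^{2N}$ with
\begin{equation}\label{eq:normal}
\sum_{i>N}b_{ki}y_i=\sum_{i\le N}b_{ki}y_i,\qquad k=1,\dots,n,
\end{equation}
where all $b_{ki}\ge0$. Choose an integer $\beta>\lambda\sum_{k,i}b_{ki}$. For $x=0,\dots,n$ define
\[
\begin{array}{lll}
\ell_i(x)=3\beta i-\sum_{k\le x}b_{ki},&\quad\ell_i(-x)=3\beta i,&\quad i\le N,\\[3pt]
\ell_i(x)=3\beta i,&\quad\ell_i(-x)=3\beta i+\lambda\sum_{k\le x}b_{ki},&\quad i>N.
\end{array}
\]
The grid has changes $-n,\dots,n$. Its incomes are $0,\beta,\dots,(6N+2)\beta$ and all values of the $\ell_i$. Call $[(3j+1)\beta,(3j+2)\beta]$ gap $j$, for $0\le j\le2N$. Every value of $\ell_i$ lies strictly between gaps $i-1$ and $i$. Make the following inequalities tight:
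\begin{itemize}
\item (C) at every interior $(x,z)$ with $z\notin\{\ell_1(x),\dots,\ell_{2N}(x)\}$;
\item (M) between points whose incomes lie in the top gap;
\item (S) across every gap;
\item (L) at $z=0$.
\end{itemize}
By the first two items, a member of the face equals a constant minus $\sum_iy_i(x)(\ell_i(x)-z)_+$, with $y_i(x)\ge0$. Its slope on gap $j$ is $\sum_{i>j}y_i(x)$. The third item therefore makes each $y_i(x)=y_i$ independent of $x$. The fourth item is then \eqref{eq:normal}.

Conversely, let $y\ge0$ satisfy \eqref{eq:normal}. The same formula has properties (M), (C) and (S), because each $\ell_i$ is non-increasing. For $z\ge3\beta N$ the gain increments vanish. For $z\le3\beta N$ the loss increments equal their values at $z=0$, while the gain increments are at most their values there. So (L) holds everywhere, and the listed inequalities are tight. With the constant fixed by $v(0,0)=0$, the map $y\mapsto v$ is a linear isomorphism onto the face.

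\emph{Part 1 for $\V$.} We attach distinct positions $\zeta_i>0$ to the variables and use two types of equation. In both, every position in $I$ lies below every position in $J$:
\[
\text{(T1)}\quad\sum_{i\in I}y_i=\sum_{j\in J}y_j,\qquad\qquad\text{(T2)}\quad\sum_{i\in I}\zeta_iy_i=\sum_{j\in J}\zeta_jy_j .
\]
These suffice to describe $Q$. Scale the matrix so that its non-zero entries exceed $1$ in modulus. Choose an integer $\beta\ge2$ larger than all these moduli, and place the original variables at $\beta,\dots,\beta^N$. For each $a_{ki}\ne0$, take the next unused power $\zeta$ of $\beta$, and add variables $y'$ at $\zeta$ and $y''$ at $|a_{ki}|\zeta$. The equations $y_i=y''$ and $\zeta y'=|a_{ki}|\zeta y''$ have the required types and give $y'=|a_{ki}|y_i$. Then, for each row, add one variable at the next unused power. Equate it by (T1) to the sum of the $y'$ of the positive entries, and also to that of the negative entries. The new variables are non-negative linear functions of the old ones, so the resulting cone is isomorphic to $Q$.

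Relabel the positions as $\zeta_1<\dots<\zeta_M$, and let there be $K$ equations. Put $f_I(z)=\sum_{i\in I}y_i\min(z,\zeta_i)$. As $\zeta$ grows, $\min(z,\zeta)$ is non-decreasing and $\min(z,\zeta)/\zeta$ is non-increasing. Hence, for $y\ge0$,
\begin{equation}\label{eq:order}
\text{(T1) implies }f_I\le f_J,\qquad\text{(T2) implies }f_J\le f_I .
\end{equation}
Use changes $-n,\dots,n$ with $n=3K+1$, and incomes $0,\zeta_1,\dots,\zeta_M,\zeta_M+1$. Set $I_x=\emptyset$ for $x=1,4,\dots,n$. Set $(I_{3k-1},I_{3k})=(I,J)$ if equation $k$ has type (T1), and $(J,I)$ if it has type (T2). Make the following inequalities tight:
\begin{enumerate}
\item[(i)] every instance of (L), and $v(x,\zeta_M)\le v(x,\zeta_M+1)$ for every $x$;
\item[(ii)] for $x\ge1$, (C) at $(x,\zeta_i)$ if $i\notin I_x$, and at $(-x,\zeta_i)$ if $i\in I_x$;
\item[(iii)] for $x\ge1$, $v(x-1,z)\le v(x,z)$ at $z=\zeta_M$ if $x\equiv1\pmod3$, and at $z=0$ otherwise;
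\item[(iv)] $v(3k-1,z)\le v(3k,z)$ at $z=\zeta_1$ if equation $k$ has type (T1), and at $z=\zeta_M$ otherwise.
\end{enumerate}
By (i), a member of the face has the form $v(x,z)=g(x)+\sum_im_i(x)\min(z,\zeta_i)$, with $m_i(x)\ge0$ and $g(0)=0$. It also satisfies
\begin{equation}\label{eq:mirror}
v(-x,\cdot)+\lambda v(x,\cdot)=(1+\lambda)v(0,\cdot),\qquad x\ge0 .
\end{equation}
Put $y_i=(1+\lambda)m_i(0)/\lambda$, so that $m_i(-x)+\lambda m_i(x)=\lambda y_i$. For $x\ge1$, item (ii) gives
\[
m_i(x)=y_i\one\{i\in I_x\},\qquad m_i(-x)=\lambda y_i\one\{i\notin I_x\}.
\]
Thus $v(x,\cdot)=g(x)+f_{I_x}$ for $x\ge1$. Item (iii) and \eqref{eq:mirror} determine $g$ as a linear function of $y$. Item (iv) is then equation $k$.

Conversely, given a non-negative solution $y$, define $v$ by these formulas. Its sections are concave and non-decreasing, and (L) holds with equality. It remains to check $v(x,\cdot)\ge v(x-1,\cdot)$ for $x\ge1$, since \eqref{eq:mirror} then covers losses. If $x\equiv1\pmod3$, the new section is constant and equals the maximum of the old one. If $x\equiv2$, the difference is $f_{I_x}\ge0$. If $x\equiv0$, use \eqref{eq:order}. So this face is also isomorphic to $Q$.

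In both constructions, each original variable $y_i$ is a positive multiple of the slack $\tau_i$ in one inequality (C) of the section $x=0$, with a different inequality for each $i$. Let $\sigma$ be the sum of the slacks of the inequalities that were made tight. It is non-negative on $\U(\Gamma)$ and vanishes exactly on the face.

\emph{Part 2.} Take $N=2k+1$ and $Q=\{y_1=\dots=y_N\ge0\}$. Let $\omega(v)$ be the value of $v$ at the greatest grid point minus its value at the least. The set $\{v\in\U(\Gamma):\omega(v)=1\}$ is compact. Let $Y$ be its closed subset on which at most $2k$ of the $\tau_i$ are positive. Then $Y$ misses the face, so $\sigma\ge\delta$ on $Y$ for some $\delta>0$.

A kink contributes to at most two concavity slacks. Hence, after subtracting a constant, any $v$ described in part 2 restricts to zero or to a positive multiple of a point of $Y$. The functional $\sigma-\delta\omega$ is non-negative on all such $v$ and negative on the non-zero points of the face. It vanishes on constants, so it defines the required distributions.

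\emph{Part 3.} Take the smallest grid containing both supports. Dominance fails exactly when the polynomial-size linear system $v\in\U(\Gamma)$, $\Delta W(v)\le-1$ is feasible. This reduces the problem to linear feasibility, which is in P (Khachiyan, 1979) and is P-hard under logarithmic-space reductions (Dobkin, Lipton and Reiss, 1979).

For the reverse reduction, take a system of integer equations in non-negative variables. Multiply its right-hand side by a new variable $y_1\ge0$ to obtain a cone $Q$. The system is infeasible exactly when $y_1$ vanishes on $Q$. Apply part 1, and multiply all incomes by the denominator of $\lambda$. Scale the defining inequalities to have integer coefficients, bounded in modulus by some integer $D$, and form $\sigma$ and $\tau_1$ from the scaled inequalities.

Let $d=|\Gamma|$. By Cramer's rule and Hadamard's inequality, each extreme ray of $\U(\Gamma)$ has an integer generator with entries at most $(2D)^d$ in modulus. On such a generator, $0\le\tau_1\le(2D)^{d+2}$, and $\sigma$ is either zero or at least one. Therefore
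\[
(2D)^{d+2}\sigma-\tau_1
\]
is non-negative on $\U(\Gamma)$ exactly when $\tau_1$ vanishes on the face. The corresponding distributions satisfy $F_A\succsim_{\U}F_B$ exactly when the system is infeasible.

Both reductions use a number of arithmetic operations polynomial in the number of input entries, on numbers of polynomial length. This proves the claim about strongly polynomial algorithms. If $\beta$ and $D$ are taken to be powers of two, the reverse reduction needs only a fixed number of rounds of sorting, summation and pairwise multiplication, so it runs in logarithmic space. Since P is closed under complement, the problem is P-complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
With probability at least $1-\alpha$, $\|\hat F_A-F_A\|_\infty+\|\hat F_B-F_B\|_\infty\le\varepsilon$. The bound also applies to left limits. Write $(s-Z)_+$, $(Z-s)_+$ and $Z$ as integrals of indicators of $\{Z\le y\}$ or $\{Z>y\}$. On this event the error in $G_t^\pm(s)$ is then at most $\varepsilon|s|$, and the error in $R_t^\pm(s)$ is at most $\varepsilon b+2\varepsilon(b+|s|)$. The adjusted estimates thus lie above the population functions, and under the null they pass \eqref{eq:three}.

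Under a fixed alternative, Theorem~\ref{thm:main} gives one strictly violated inequality, at fixed $t,s,s',\theta$. Its adjusted estimate converges in probability to that negative value, by the law of large numbers and because $\varepsilon\to0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atkinson, A.~B. (1970). On the measurement of inequality. \emph{Journal of Economic Theory} 2, 244--263.

Atkinson, A.~B. and F.~Bourguignon (1982). The comparison of multi-dimensioned distributions of economic status. \emph{Review of Economic Studies} 49, 183--201.

Atkinson, A.~B. and F.~Bourguignon (1987). Income distribution and differences in needs. In G.~R. Feiwel (ed.), \emph{Arrow and the Foundations of the Theory of Economic Policy}. Macmillan.

Baron, K., J.~Matkowski and K.~Nikodem (1994). A sandwich with convexity. \emph{Mathematica Pannonica} 5, 139--144.

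Bourguignon, F. (1989). Family size and social utility: Income distribution dominance criteria. \emph{Journal of Econometrics} 42, 67--80.

Bourguignon, F. (2011). Status quo in the welfare analysis of tax reforms. \emph{Review of Income and Wealth} 57, 603--621.

De Loera, J.~A. and S.~Onn (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization} 17, 806--821.

Dobkin, D., R.~J. Lipton and S.~Reiss (1979). Linear programming is log-space hard for P. \emph{Information Processing Letters} 8, 96--97.

Eeckhoudt, L., B.~Rey and H.~Schlesinger (2007). A good sign for multivariate risk taking. \emph{Management Science} 53, 117--124.

Firpo, S., A.~F. Galvao, M.~Kobus, T.~Parker and P.~Rosa-Dias (2020). Loss aversion and the welfare ranking of policy interventions. arXiv:2004.08468.

Gravel, N. and P.~Moyes (2012). Ethically robust comparisons of bidimensional distributions with an ordinal attribute. \emph{Journal of Economic Theory} 147, 1384--1426.

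Jenkins, S.~P. and P.~J. Lambert (1993). Ranking income distributions when needs differ. \emph{Review of Income and Wealth} 39, 337--356.

Kahneman, D. and A.~Tversky (1979). Prospect theory: An analysis of decision under risk. \emph{Econometrica} 47, 263--291.

Khachiyan, L.~G. (1979). A polynomial algorithm in linear programming. \emph{Soviet Mathematics Doklady} 20, 191--194.

Kiefer, J. and J.~Wolfowitz (1958). On the deviations of the empiric distribution function of vector chance variables. \emph{Transactions of the American Mathematical Society} 87, 173--186.

Kobus, M., R.~Kurek and T.~Parker (2025). Ranking policies under loss aversion and inequality aversion. arXiv:2510.09590.

Magdalou, B. (2021). A model of social welfare improving transfers. \emph{Journal of Economic Theory} 196.

M\"uller, A. (2013). Duality theory and transfers for stochastic order relations. In H.~Li and X.~Li (eds.), \emph{Stochastic Orders in Reliability and Risk}. Springer.

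Muller, C. and A.~Trannoy (2012). Multidimensional inequality comparisons: A compensation perspective. \emph{Journal of Economic Theory} 147, 1427--1449.

Pr\r{u}\v{s}a, D. and T.~Werner (2015). Universality of the local marginal polytope. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 37, 898--904.

Smale, S. (1998). Mathematical problems for the next century. \emph{Mathematical Intelligencer} 20(2), 7--15.

Yang, F. and K.~H. Yang (2026). Stochastic optimization and coupling. arXiv:2603.11448.

\endgroup
\end{document}
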